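\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{condition}{Condition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\nT}[1]{\lVert #1\rVert_T}
\newcommand{\nI}[1]{\lVert #1\rVert_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Asymptotic Normality for\\ Conditional-Moment Estimation in the BLP Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The demand model of Berry, Levinsohn, and Pakes (1995) can be estimated by minimizing a variance-weighted norm of a nonparametrically fitted conditional moment. Jin and Xie (2026) show that this estimator is $\sqrt T$-asymptotically normal, with the same limit for kernel and series first stages. We give a short, elementary proof under hypotheses implied by theirs. For either smoother, the sum over the sample of the fourth powers of the first-stage errors tends to zero. This one property yields both uniform consistency at the sample points and the $T^{-1/4}$ rate, and it passes to the estimated weight by algebra. The proof needs no exponential inequality, no rate that is uniform in the parameter, and no second derivative of the demand inverse.
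\end{abstract}

\section{Introduction}

Empirical work on differentiated products usually starts from the random-coefficients logit model of \citet{blp}, or BLP. Its parameters are determined by a conditional moment restriction, and a finite list of unconditional moments can lose that information \citep{dl}. \citet{jx}, henceforth JX, exhibit such a loss within the BLP model and study a minimum-distance estimator that avoids it. Their main result is that the estimator is $\sqrt T$-asymptotically normal with either a kernel or a series first stage (their Theorems 3 and 4). They derive it from two theorems stated under high-level conditions (their Theorems 1 and 2).

Most of the work lies in checking those conditions, which takes eight lemmas. Scalar and matrix Bernstein inequalities, applied on grids that grow with the sample, give uniform rates for the fitted demand inverse and its first two derivatives. Each smoother then receives its own analysis of the estimated weight and its own linearization.

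We show that most of this can be avoided. The estimator evaluates the first stage only at the sample points, so the fits are finite arrays. For two such arrays, write
\begin{equation}\label{eq:approx}
u\approx v\qquad\text{if}\qquad \sum_{j,t}|u_{jt}-v_{jt}|^4\xrightarrow{p}0,
\end{equation}
where the sum runs over the observations used in the criterion and is \emph{not} divided by the sample size. The relation forces the largest error to be $o_p(1)$ and the root-mean-square error to be $o_p(T^{-1/4})$. It is also preserved by sums, bounded multiples, and reciprocals of arrays bounded away from zero. A direct moment calculation bounds the sum in \eqref{eq:approx}, for the noise in a first-stage fit, by
\[
O_p\Bigl(\frac1{Th^{2d}}\Bigr)\ \text{ for a kernel},\qquad
O_p\Bigl(\frac{\zeta_0(K)^2K^2}{T}\Bigr)\ \text{ for a series}.
\]
Here $h$ is the bandwidth, $d$ the number of instruments, $K$ the number of basis functions, and $\zeta_0(K)$ their envelope. The rate conditions of JX send both quantities to zero. The estimated weight illustrates what is gained.

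\begin{example}
Let $S$ be either smoothing matrix, $\xi$ the demand shocks, $\Sigma$ their conditional variance, and $\hat\xi$ the preliminary residuals. The analysis of the weight, which occupies Lemmas 4 and 7 of JX, becomes
\[
\hat\Sigma=S\hat\xi^{\,2}\approx S\xi^2\approx\Sigma,\qquad\text{hence}\qquad 1/\hat\Sigma\approx1/\Sigma .
\]
The last relation contains both of the convergence requirements that the theory places on the weight.
\end{example}

Three further observations shorten the argument. First, rates are needed only at the true parameter. Elsewhere consistency suffices, and it is uniform because a smoothed Lipschitz family is still Lipschitz. Second, expanding the residual, instead of the whole first-order condition, removes the Hessian. Third, the series smoother is a symmetric matrix, so its linearization is one application of the Cauchy--Schwarz inequality.

We prove all four theorems of JX in this way. The only limit theorems from probability that we take as given are the i.i.d.\ central limit theorem and the law of large numbers, in the uniform form stated in Appendix~\ref{app:proofs}.

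\paragraph{Related literature.}
The closest work is JX, which contains the only earlier proof for this estimator that we know of. The estimator, the theorems, and the plan of applying a general theorem first without weights and then with them are theirs. Their criterion comes from \citet{ac}, who treat series first stages in models that also contain unknown functions. Their verification is in the tradition of \citet{newey94} and \citet[Section 8]{nm}.

Several of our ingredients are classical. Working at the sample points, and bounding a maximum by a sum of powers, is in the spirit of \citet{robinson} and \citet{newey90}. Population $L_4$ norms of nuisance errors are used by \citet{fs}. The Gram-matrix and trace bounds for series follow \citet{newey97}, and direct use of the sample projection matrix appears in \citet{dn} and \citet{cjn}. Passing from pointwise to uniform convergence by a Lipschitz bound is as in \citet{newey91}, and linearizing the residual of a minimum-distance problem is as in \citet{pp}. Our kernel linearization counts covariances as in \citet{hoeffding} and \citet{pss}. It rests on the same two conditional expectations as Lemma 3 of JX, and is shorter because the limit is subtracted at the outset. Our contribution is to run the verification through the single relation \eqref{eq:approx}, so that one argument serves both smoothers and the weight.

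Other estimators for conditional moment models are analyzed by \citet{din}, \citet{kta}, \citet{lp}, and recently \citet{lls} and \citet{yk}. They optimize different criteria, and we use none of their results.

\paragraph{Organization.}
Section~\ref{sec:model} defines the model and the estimator. Section~\ref{sec:theory} states the results and compares each hypothesis with its counterpart in JX. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lemmas} proves three lemmas, and Appendix~\ref{app:proofs} proves the theorems.

\paragraph{Notations.}
$\E_T$ and $\E_J$ are averages over markets and over products. $|\cdot|$ is the Euclidean or Frobenius norm. The letters $c,C$ denote positive constants, and $A\lesssim B$ means $A\le CB$ with $C$ independent of $T$. Products, powers and ratios of arrays are taken entry by entry. ``W.p.a.1'' means with probability approaching one, and random objects need only be defined w.p.a.1. ``JX 3.4(2)'' means part 2 of Condition 3.4 in JX.

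\section{Model and Estimation}\label{sec:model}

\subsection{Model}

There are $T$ markets and a fixed number $J$ of products. Product $j$ in market $t$ has characteristics $x_{jt}$, price $p_{jt}$, demand shock $\xi_{jt}$, and mean utility $y_{jt}=\alpha_0p_{jt}+x_{jt}'\beta_0+\xi_{jt}$. With random coefficients on the characteristics $x^{(1)}_{jt}$, its share is
\[
s_{jt}=\int\frac{\exp(y_{jt}+x_{jt}^{(1)\prime}b)}{1+\sum_{i=1}^J\exp(y_{it}+x_{it}^{(1)\prime}b)}\,dF(b;\sigma_0).
\]
The instruments $z_{jt}$ have support $\Z\subset\R^d$ and contain $x_{jt}$ as a subvector. Let $w_t$ collect the variables of market $t$. Let $y_j(\sigma,w_t)$ be the mean utility obtained by inverting the shares at a trial value $\sigma$ \citep{berry}. From this structure we use only
\begin{equation}\label{eq:model}
y_j(\sigma_0,w_t)-\alpha_0p_{jt}=x_{jt}'\beta_0+\xi_{jt},\qquad \E[\xi_{jt}\mid z_{jt}]=0 .
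\end{equation}

The parameter is $\theta=(\sigma,\alpha,\beta)\in\Theta$, and $\Theta_\sigma$ is the range of its first block. Let $\mu_{y,j}(z;\sigma)$, $\dot\mu_{y,j}(z;\sigma)$, $\mu_{p,j}(z)$ and $\Sigma_j(z)$ be the means of $y_j(\sigma,w_t)$, $\partial_\sigma y_j(\sigma,w_t)$, $p_{jt}$ and $\xi_{jt}^2$ given $z_{jt}=z$. Put
\[
r_{jt}(\theta)=\mu_{y,j}(z_{jt};\sigma)-\alpha\mu_{p,j}(z_{jt})-x_{jt}'\beta,\qquad
\Gamma_{jt}=\bigl(\dot\mu_{y,j}(z_{jt};\sigma_0)',\,-\mu_{p,j}(z_{jt}),\,-x_{jt}'\bigr)'.
\]
By \eqref{eq:model}, $r_{jt}(\theta_0)=0$.

\subsection{Estimation}

A nonrandom indicator $\tau_T$, equal to zero outside $\Z$, selects the \emph{retained} observations $I=\{(j,t):\tau_T(z_{jt})=1\}$. We identify a function of the data with the array of its sample values, and write
\[
\ip uv=\frac1{JT}\sum_{(j,t)\in I}u_{jt}v_{jt},\qquad
\nT u^2=\frac1{JT}\sum_{(j,t)\in I}|u_{jt}|^2,\qquad
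\nI u=\max_{(j,t)\in I}|u_{jt}| .
\]
The sum in \eqref{eq:approx} is also over $I$. When a single product is under discussion, we drop $j$ and use the same notation with $J=1$. Since $J$ is fixed, orders of magnitude can be checked one product at a time.

\paragraph{Step 1.}
Compute estimates $\hat\mu_y(\sigma)$ and $\hat\mu_p$ at the retained points. In the two implementations they are $Sy(\sigma)$ and $Sp$, product by product, where $y(\sigma),p\in\R^T$ and the matrix $S$ depends only on that product's instruments.

\emph{Kernel estimation.} Let $k$ vanish outside $[-R,R]^d$, and put $k_h(u)=h^{-d}k(u/h)$. Set $\tau_T(z)=1$ exactly when $z\in\Z$ is at sup-norm distance at least $Rh$ from $\partial\Z$. For retained $t$,
\[
(Sv)_t=\frac{1}{T\hat f_t}\sum_{s=1}^Tk_h(z_s-z_t)v_s,\qquad \hat f_t=\frac1T\sum_{s=1}^Tk_h(z_s-z_t).
\]

\emph{Series estimation.} Let $\phi^K(z)$ be a vector of $K$ basis functions, and set $\tau_T=1$ on $\Z$. Then $S$ is the orthogonal projection of $\R^T$ onto the column space of the matrix with rows $\phi^K(z_t)'$.

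\paragraph{Step 2.}
Given weights $\hat\Lambda_{jt}$, let $\hat\theta$ be a measurable minimizer over $\Theta$ of
\begin{equation}\label{eq:crit}
\ip{\hat\Lambda\,\hat r(\theta)}{\hat r(\theta)},\qquad \hat r(\theta)=\hat\mu_y(\sigma)-\alpha\hat\mu_p-x'\beta .
\end{equation}

\paragraph{The estimated weight.}
Minimizing \eqref{eq:crit} with $\hat\Lambda=1$ gives a preliminary estimate $\tilde\theta$ and residuals $\hat\xi=y(\tilde\sigma)-\tilde\alpha p-x'\tilde\beta$. The \emph{variance-weighted estimator} minimizes \eqref{eq:crit} with $\hat\Lambda=1/\hat\Sigma$, where $\hat\Sigma=S\hat\xi^{\,2}$.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{General Theory}

The first two theorems allow an arbitrary first stage and an arbitrary target weight $\Lambda_{jt}=\Lambda_j(z_{jt})$.

\begin{condition}\label{c:reg}\leavevmode
\begin{enumerate}
\item The $w_t$ are i.i.d., and $z_{jt}$, $p_{jt}$, $\xi_{jt}$ are bounded.
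\item $\Theta$ is compact with $\theta_0$ as an interior point, and $\theta_0$ is the only zero of $Q(\theta)=\E_J\E[r_{jt}(\theta)^2]$.
\item The functions $\mu_{y,j}$ and $\mu_{p,j}$ are bounded and continuous.
\end{enumerate}
\end{condition}

\begin{condition}\label{c:cons}\leavevmode
\begin{enumerate}
\item $\sup_{\sigma\in\Theta_\sigma}\nT{\hat\mu_y(\sigma)-\mu_y(\sigma)}+\nT{\hat\mu_p-\mu_p}=o_p(1)$.
\item $c\le\Lambda_j\le C$ and $\nI{\hat\Lambda-\Lambda}=o_p(1)$.
\item $\Pr(\tau_T(z_{jt})=0)\to0$ for each $j$.
\end{enumerate}
\end{condition}

\begin{remark}
These conditions follow from JX 3.1 and 3.2. There, identification is phrased through the weighted version of $Q$. That version vanishes at $\theta_0$ and has the same zeros as $Q$.
\end{remark}

\begin{theorem}\label{t:cons}
Conditions~\ref{c:reg} and \ref{c:cons} imply $\hat\theta\xrightarrow{p}\theta_0$.
\end{theorem}

Write $\hat\Gamma(\theta)=\nabla_\theta\hat r(\theta)$ and $\hat\Gamma=\hat\Gamma(\theta_0)$.

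\begin{condition}\label{c:norm}\leavevmode
\begin{enumerate}
\item $\Gamma_{jt}$ is bounded. On a fixed ball around $\theta_0$, $\hat r$ is differentiable and $\nT{\hat\Gamma(\theta)-\hat\Gamma}\le L_T|\theta-\theta_0|$, where $L_T=O_p(1)$.
\item $\nT{\hat r(\theta_0)}+\nT{\hat\Gamma-\Gamma}+\nT{\hat\Lambda-\Lambda}=o_p(T^{-1/4})$.
\item $\ip{\Lambda\Gamma}{\hat r(\theta_0)}=\E_T\delta(w_t)+o_p(T^{-1/2})$, where $\delta(w_t)$ has mean zero and finite variance $V_\delta$.
\end{enumerate}
\end{condition}

\begin{remark}
JX 3.3 and 3.4(1)--(2) bound $\dot\mu_y$ and give $\sup_\sigma\nT{\partial^2_\sigma\hat\mu_y(\sigma)}=O_p(1)$. Part 1 follows from these by the mean value inequality. Part 2 follows from JX 3.4(3), and part 3 is JX 3.4(4), because
\begin{equation}\label{eq:r0}
\hat r(\theta_0)=\bigl(\hat\mu_y(\sigma_0)-\mu_y(\sigma_0)\bigr)-\alpha_0(\hat\mu_p-\mu_p).
\end{equation}
\end{remark}

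\begin{theorem}\label{t:norm}
If Conditions~\ref{c:reg}--\ref{c:norm} hold and $M_\Lambda=\E_J\E[\Lambda_{jt}\Gamma_{jt}\Gamma_{jt}']$ is nonsingular, then
\[
\sqrt T(\hat\theta-\theta_0)=-M_\Lambda^{-1}\sqrt T\,\E_T\delta(w_t)+o_p(1)\xrightarrow{d}N(0,M_\Lambda^{-1}V_\delta M_\Lambda^{-1}).
\]
\end{theorem}

We now turn to the variance-weighted estimator. The next condition concerns the model and is common to both implementations.

\begin{condition}\label{c:model}\leavevmode
\begin{enumerate}
\item $y_j(\sigma,w_t)$ and $\partial_\sigma y_j(\sigma,w_t)$ are bounded at $\sigma_0$ and are Lipschitz on $\Theta_\sigma$ with a nonrandom constant $L$.
\item $c\le\Sigma_j\le C$, and $M=\E_J\E[\Sigma_j(z_{jt})^{-1}\Gamma_{jt}\Gamma_{jt}']$ is nonsingular.
\end{enumerate}
\end{condition}

Fix a product. Let $\Psi$ consist of the regressands $p$, $\xi^2$, the coordinates of $\partial_\sigma y(\sigma_0)$, and $y(\sigma)$ for $\sigma\in\Theta_\sigma$. For a regressand $\psi$, put $\mu_\psi(z)=\E[\psi_t\mid z_t=z]$. Let $\mathcal A$ consist of the coordinates of $\Gamma$ and of $\Gamma/\Sigma$, viewed as functions of $z$. Under Conditions~\ref{c:reg} and \ref{c:model}, all members of $\Psi$ and $\mathcal A$ are bounded. The smoother matters only through three properties, to hold for each product.
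\begin{enumerate}
\item[(S1)] \emph{Stability.} There is $C_T=O_p(1)$ with $\nT{Sv}\le C_T\max_{t\le T}|v_t|$ for all $v\in\R^T$. Moreover, $Sv\approx0$ for every random $v$ with $\max_{t\le T}|v_t|=O_p(T^{-1/2})$.
\item[(S2)] \emph{Accuracy.} $S\psi\approx\mu_\psi$ for each fixed $\psi\in\Psi$.
\item[(S3)] \emph{Linearization.} $\ip a{\hat r(\theta_0)}=\E_T[a_t\xi_t]+o_p(T^{-1/2})$ for each $a\in\mathcal A$.
\end{enumerate}

\begin{proposition}\label{p:smoother}
Under Conditions~\ref{c:reg}, \ref{c:cons}(3), \ref{c:model} and properties \textup{(S1)--(S3)}, the variance-weighted estimator satisfies
\begin{equation}\label{eq:limit}
\sqrt T(\hat\theta-\theta_0)\xrightarrow{d}N(0,M^{-1}VM^{-1}),\qquad
V=\operatorname{Var}\bigl(\E_J[\xi_{jt}\Sigma_j(z_{jt})^{-1}\Gamma_{jt}]\bigr).
\end{equation}
\end{proposition}

\subsection{Theory for Kernel Estimation}

\begin{condition}\label{c:kernel}
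For each product:
\begin{enumerate}
\item $\Z$ is compact and $\partial\Z$ is Lebesgue-null. The density $f$ of $z_t$ satisfies $c\le f\le C$ on $\Z$.
\item $k$ is bounded and of order $l$. That is, $\int k=1$ and $\int k(u)u^\nu du=0$ for multi-indices $\nu$ of degree $1,\dots,l-1$.
\item For each $\psi\in\Psi\cup\{1\}$, the function $m_\psi=\mu_\psi f$ has bounded continuous derivatives up to order $l$ on the interior of $\Z$.
\item $Th^{2d}\to\infty$ and $Th^{2l}\to0$.
\end{enumerate}
\end{condition}

\begin{remark}
JX 3.5 and nonsingularity of $M$ imply Conditions~\ref{c:model} and \ref{c:kernel}. A Lipschitz boundary is null, and a compactly supported Lipschitz kernel is bounded. Smoothness of $f$, $\mu_p$ and $\Sigma$ gives that of $m_1$, $m_p$ and $m_{\xi^2}$, and JX assume it directly for the other $m_\psi$. Their bandwidth $h=T^{-q}$ with $1/(2l)<q<1/(2d)$ satisfies part 4. The next theorem therefore contains their Theorem 3.
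\end{remark}

\begin{theorem}[Kernel estimator]\label{t:kernel}
Under Conditions~\ref{c:reg}, \ref{c:model} and \ref{c:kernel}, the variance-weighted kernel estimator satisfies \eqref{eq:limit}.
\end{theorem}

\subsection{Theory for Series Estimation}

Let $\zeta_0(K)=\sup_{z\in\Z}|\phi^K(z)|$.

\begin{condition}\label{c:series}
For each product:
\begin{enumerate}
\item The eigenvalues of $G=\E[\phi^K(z_t)\phi^K(z_t)']$ lie in $[c,C]$.
\item If $g\in\mathcal A$, or $g=\mu_\psi$ with $\psi\in\Psi$, then $\inf_\pi\sup_{z\in\Z}|g(z)-\phi^K(z)'\pi|=o(T^{-1/2})$.
\item $\zeta_0(K)K/\sqrt T\to0$.
\end{enumerate}
\end{condition}

\begin{remark}
JX 3.6 and nonsingularity of $M$ imply Conditions~\ref{c:model} and \ref{c:series}. Up to sign, each $g$ in part 2 is the conditional mean of a variable listed in JX 3.6(2). Its approximation error is thus $O(K^{-\gamma})$, and JX 3.6(4) requires $\sqrt TK^{-\gamma}\to0$. Part 3 is their other rate condition without the factor $\log(K\vee T)$. The next theorem therefore contains their Theorem 4.
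\end{remark}

\begin{theorem}[Series estimator]\label{t:series}
Under Conditions~\ref{c:reg}, \ref{c:model} and \ref{c:series}, the variance-weighted series estimator satisfies \eqref{eq:limit}.
\end{theorem}

\begin{remark}
If $\E[\xi_{it}\xi_{jt}\mid z_{1t},\dots,z_{Jt}]=0$ for $i\ne j$, the cross terms in $V$ vanish and $V=M/J$. The limiting variance is then $M^{-1}/J$, the expression that JX identify with the semiparametric efficiency bound.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The limit theory of the conditional-moment BLP estimator reduces to a least-squares expansion and three properties of a smoothing matrix. When first-stage errors are measured by the sum of their fourth powers, those properties follow from elementary moment bounds. Several hypotheses of JX turn out to be unnecessary: the conditions on second and third derivatives in $\sigma$, Lipschitz continuity of the kernel, uniformity in $\sigma$ of the smoothness and approximation bounds, and the logarithm in the series rate.

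\begin{appendices}

\section{Lemmas}\label{app:lemmas}

\begin{lemma}[Rules for $\approx$]\label{l:rules}\leavevmode
\begin{enumerate}
\item[(a)] If $u\approx0$, then $\nI u=o_p(1)$ and $\nT u=o_p(T^{-1/4})$. If $\nI u=O_p(T^{-1/2})$, then $u\approx0$.
\item[(b)] If $u\approx0$, $v\approx0$ and $\nI b=O_p(1)$, then $bu+v\approx0$. In particular, $\approx$ is transitive.
\item[(c)] If $u\approx v$ and $v\ge c$, then $\nI{1/u}=O_p(1)$ and $1/u\approx1/v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), both $\nI u^4$ and $JT\nT u^4$ are at most $\sum_I|u_{jt}|^4$, the latter by Cauchy--Schwarz. That sum is in turn at most $JT\nI u^4$. Part (b) is Minkowski's inequality. For (c), part (a) gives $u\ge c/2$ on $I$ w.p.a.1, and (b) applies to $1/u-1/v=(v-u)/(uv)$.
\end{proof}

\begin{lemma}[Kernel smoother]\label{l:kernel}
Under Conditions~\ref{c:reg}, \ref{c:model} and \ref{c:kernel}, the kernel smoother satisfies \textup{(S1)--(S3)}.
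\end{lemma}

\begin{proof}
Condition~\ref{c:kernel}(4) says that $h^{-d}=o(\sqrt T)$ and $h^l=o(T^{-1/2})$.

\emph{A fourth moment.} Let $g$ be $k$ or $|k|$, and let $\psi_t$ be a bounded function of $w_t$. Extend $m_\psi=\mu_\psi f$ by zero outside $\Z$. We claim that, as arrays in $t$,
\begin{equation}\label{eq:fourth}
\frac1T\sum_{s=1}^Tg_h(z_s-z_t)\psi_s\ \approx\ \int g(u)\,m_\psi(z_t+hu)\,du .
\end{equation}
Fix $t$, and let $X_s$ be $g_h(z_s-z_t)\psi_s$ minus the right side. Then $|X_s|\lesssim h^{-d}$ for all $s$. Given $w_t$, the $X_s$ with $s\ne t$ are independent and centered, with second moments $O(h^{-d})$ and hence fourth moments $O(h^{-3d})$. Separating the term $s=t$ and expanding the rest,
\[
\E\Bigl(\frac1T\sum_sX_s\Bigr)^4\lesssim\frac{h^{-4d}+Th^{-3d}+T^2h^{-2d}}{T^4}\lesssim\frac1{T^2h^{2d}} .
\]
Summing over $t$ gives $O(1/(Th^{2d}))\to0$, so Markov's inequality proves \eqref{eq:fourth}.

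\emph{Accuracy.} Write $\hat m_\psi$ for the left side of \eqref{eq:fourth} with $g=k$. If $\tau_T(z)=1$, the cube $z+h(-R,R)^d$ lies in the interior of $\Z$. For $\psi\in\Psi\cup\{1\}$, Taylor's theorem and the order of $k$ therefore give
\begin{equation}\label{eq:bias}
\int k(u)\,m_\psi(z+hu)\,du=m_\psi(z)+O(h^l)\qquad\text{uniformly on }\{\tau_T=1\}.
\end{equation}
Hence $\hat m_\psi\approx\mu_\psi f$, and in particular $\hat f\approx f$. By Lemma~\ref{l:rules},
\begin{equation}\label{eq:ratio}
\nI{1/\hat f}=O_p(1),\qquad 1/\hat f\approx1/f,\qquad N_\psi:=\hat m_\psi-\mu_\psi\hat f\approx0 .
\end{equation}
Thus $S\psi-\mu_\psi=N_\psi/\hat f\approx0$, which is (S2).

\emph{Stability.} Take $g=|k|$ and $\psi=1$ in \eqref{eq:fourth}. The right side is bounded, so the maximum of the left side over retained $t$ is $O_p(1)$. With \eqref{eq:ratio}, this gives $\nI{Sv}\le C_T\max_{t\le T}|v_t|$ for all $v$, where $C_T=O_p(1)$. Both parts of (S1) follow, the second by Lemma~\ref{l:rules}(a).

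\emph{Linearization.} Let $\psi=y(\sigma_0)-\alpha_0p$ and $\mu=\mu_\psi=x'\beta_0$, so that $\psi-\mu=\xi$ and $\hat r(\theta_0)=N_\psi/\hat f$. By linearity, \eqref{eq:bias} and \eqref{eq:ratio} hold for this $\psi$. Replacing $\hat f$ by $f$ changes $\ip a{N_\psi/\hat f}$ by at most $\nI a\nT{N_\psi}\nT{1/\hat f-1/f}=o_p(T^{-1/2})$. Therefore
\[
\ip a{\hat r(\theta_0)}-\E_T[a_t\xi_t]=\frac1{T^2}\sum_{t,s}H_{ts}+o_p(T^{-1/2}),
\]
where
\[
H_{ts}=\frac{\tau_T(z_t)a(z_t)}{f(z_t)}\,k_h(z_s-z_t)\bigl(\psi_s-\mu(z_t)\bigr)-a(z_s)\xi_s .
\]
Since $|H_{ts}|\lesssim h^{-d}=o(\sqrt T)$, the diagonal terms contribute $o(T^{-1/2})$. For $t\ne s$, apply \eqref{eq:bias} to $m_\psi$ and to $f$, and use $\E[a(z_s)\xi_s]=0$. This gives $\E[H_{ts}\mid w_t]=O(h^l)$ uniformly. Next,
\[
\E[H_{ts}\mid w_s]=\int k(u)\,(\tau_Ta)(z_s-hu)\bigl(\psi_s-\mu(z_s-hu)\bigr)du-a(z_s)\xi_s .
\]
This is bounded. It tends to zero whenever $z_s$ is interior to $\Z$, because $a$ and $\mu$ are continuous there and $\tau_T$ eventually equals one near $z_s$. By dominated convergence it tends to zero in mean square.

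The sum $T^{-2}\sum_{t\ne s}H_{ts}$ thus has mean $O(h^l)=o(T^{-1/2})$. To bound its variance, consider two of its terms. If they share no index, they are independent. If they share exactly one index $i$, they are independent given $w_i$, so their covariance is that of their conditional means, which is $o(1)$. There are $O(T^3)$ such pairs. The remaining $O(T^2)$ pairs have covariance $O(h^{-2d})=o(T)$. The variance is therefore $T^{-4}o(T^3)=o(1/T)$, and Chebyshev's inequality gives (S3).
\end{proof}

\begin{lemma}[Series smoother]\label{l:series}
Under Conditions~\ref{c:reg}, \ref{c:model} and \ref{c:series}, the series smoother satisfies \textup{(S1)--(S3)}.
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_0(K)$, $\phi_t=\phi^K(z_t)$ and $\hat G=\E_T[\phi_t\phi_t']$. We have
\[
\E|\hat G-G|^2\le\E|\phi_t|^4/T\le\zeta^2\operatorname{tr}(G)/T\lesssim\zeta^2K/T\to0 .
\]
So w.p.a.1 the eigenvalues of $\hat G$ exceed $c/2$, and $S_{tt}=\phi_t'\hat G^{-1}\phi_t/T\lesssim\zeta^2/T$ for all $t$. Since $S=S'=S^2$, row $t$ of $S$ has squared length $S_{tt}$. Cauchy--Schwarz applied to $Sv=S(Sv)$ then gives $(Sv)_t^2\le S_{tt}|Sv|^2$. Hence $\sum_t(Sv)_t^4\lesssim\zeta^2|Sv|^4/T$ for all $v\in\R^T$, w.p.a.1. As $\zeta^2K^2/T\to0$,
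\begin{equation}\label{eq:lev}
|Sv|^2=O_p(K)\quad\Longrightarrow\quad Sv\approx0 .
\end{equation}

\emph{Stability.} We have $|Sv|^2\le|v|^2\le T\max_t|v_t|^2$. This gives the first part of (S1) with $C_T=1$, and the second by \eqref{eq:lev}.

\emph{Accuracy.} Write $\psi_t=\mu_\psi(z_t)+e_t$ and $\mu_\psi(z_t)=\phi_t'\pi+b_t$, with $\max_t|b_t|=o(T^{-1/2})$. Then $S\psi-\mu_\psi=Se+Sb-b$. Here $b\approx0$ by Lemma~\ref{l:rules}(a), and $Sb\approx0$ by (S1). Given $z_1,\dots,z_T$, the $e_t$ are independent, centered and bounded, so $\E|Se|^2\lesssim\E\operatorname{tr}(S)\le K$. Thus $Se\approx0$ by \eqref{eq:lev}, which proves (S2).

\emph{Linearization.} Let $\psi=y(\sigma_0)-\alpha_0p$. By \eqref{eq:model}, $\hat r(\theta_0)-\xi=S\psi-\psi$. There is no trimming and $S$ is symmetric, so
\[
\bigl|\ip a{\hat r(\theta_0)}-\E_T[a_t\xi_t]\bigr|=|\ip{Sa-a}{\psi}|\le\nT{Sa-a}\,\nT\psi .
\]
The array $\psi$ is bounded. Because $Sa$ is the least-squares fit of $a$, Condition~\ref{c:series}(2) gives $\nT{Sa-a}=o(T^{-1/2})$. This proves (S3).
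\end{proof}

\section{Proofs of Main Theorems}\label{app:proofs}

We use the uniform law of large numbers in the following form \citep[Lemma 2.4]{nm}. Suppose the $w_t$ are i.i.d., $\Theta$ is compact, and $q(w,\theta)$ is bounded, measurable in $w$ and continuous in $\theta$. Then $\E q(w_t,\theta)$ is continuous in $\theta$, and $\sup_\theta|\E_Tq(w_t,\theta)-\E q(w_t,\theta)|=o_p(1)$.

By Condition~\ref{c:cons}(3) and Markov's inequality, the fraction of discarded observations is $o_p(1)$. Trimming therefore changes any average of uniformly bounded terms by $o_p(1)$.

\begin{proof}[Proof of Theorem~\ref{t:cons}]
Condition~\ref{c:cons} gives $D:=\sup_\theta\nT{\hat r(\theta)-r(\theta)}=o_p(1)$, and $c/2\le\hat\Lambda\le2C$ on $I$ w.p.a.1. Compare the criterion at $\hat\theta$ and at $\theta_0$. Since $r(\theta_0)=0$, w.p.a.1
\begin{equation}\label{eq:small}
\nT{\hat r(\hat\theta)}\lesssim\nT{\hat r(\theta_0)}\le D=o_p(1).
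\end{equation}
Hence $\nT{r(\hat\theta)}\le\nT{\hat r(\hat\theta)}+D=o_p(1)$. Removing the trimming and applying the uniform law to $q=\E_J[r_{jt}(\theta)^2]$ gives $Q(\hat\theta)=o_p(1)$. The function $Q$ is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$. It is therefore bounded away from zero outside each neighborhood of $\theta_0$, and $\hat\theta\xrightarrow{p}\theta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:norm}]
Let $\Delta=\hat\theta-\theta_0$, which is $o_p(1)$ by Theorem~\ref{t:cons}. W.p.a.1, $\hat\theta$ is interior and satisfies $\ip{\hat\Lambda\hat\Gamma(\hat\theta)}{\hat r(\hat\theta)}=0$. Condition~\ref{c:norm}(1) and the mean value inequality give
\[
\nT{\hat\Gamma(\hat\theta)-\hat\Gamma}\le L_T|\Delta|,\qquad
\nT{\hat r(\hat\theta)-\hat r(\theta_0)-\hat\Gamma'\Delta}\le L_T|\Delta|^2 .
\]
Note that $\nI{\hat\Lambda}$ and $\nT{\hat\Gamma}$ are $O_p(1)$. By the first bound and \eqref{eq:small}, replacing $\hat\Gamma(\hat\theta)$ with $\hat\Gamma$ in the first-order condition costs $o_p(1)|\Delta|$. The second bound then yields
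\[
0=\ip{\hat\Lambda\hat\Gamma}{\hat r(\theta_0)}+\ip{\hat\Lambda\hat\Gamma}{\hat\Gamma'}\Delta+o_p(1)|\Delta| .
\]
By Condition~\ref{c:norm}(2),
\[
\nT{\hat\Lambda\hat\Gamma-\Lambda\Gamma}\le\nI{\hat\Lambda}\nT{\hat\Gamma-\Gamma}+\nI\Gamma\nT{\hat\Lambda-\Lambda}=o_p(T^{-1/4}).
\]
Cauchy--Schwarz and Condition~\ref{c:norm}(2)--(3) now show that the first term is $\E_T\delta(w_t)+o_p(T^{-1/2})$. The matrix in the second term is $\ip{\Lambda\Gamma}{\Gamma'}+o_p(1)=M_\Lambda+o_p(1)$, by the law of large numbers. Thus
\[
M_\Lambda\Delta=-\E_T\delta(w_t)+o_p(T^{-1/2})+o_p(1)|\Delta| .
\]
Since $M_\Lambda$ is nonsingular, $|\Delta|=O_p(T^{-1/2})$, so the last term is also $o_p(T^{-1/2})$. The central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:smoother}]
\emph{The first stage.} Put $D(\sigma)=\nT{Sy(\sigma)-\mu_y(\sigma)}$. By (S2), $D(\sigma)=o_p(1)$ at each $\sigma$. The conditional mean $\mu_y$ inherits the Lipschitz constant $L$ of $y$, so (S1) makes $D$ Lipschitz with constant $(C_T+1)L$. Evaluating $D$ on a fixed finite $\varepsilon$-dense subset of $\Theta_\sigma$ gives $\sup_\sigma D(\sigma)\le o_p(1)+(C_T+1)L\varepsilon$. Since $\varepsilon$ is arbitrary, the supremum is $o_p(1)$. Together with $Sp\approx\mu_p$, this proves Condition~\ref{c:cons}(1).

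The matrix $S$ does not depend on $\sigma$, so the only block of $\hat\Gamma(\theta)$ that varies with $\theta$ is $S\partial_\sigma y(\sigma)$. Condition~\ref{c:norm}(1) therefore follows from (S1) and Condition~\ref{c:model}(1). By (S2) and \eqref{eq:r0}, $\hat r(\theta_0)\approx0$ and $\hat\Gamma\approx\Gamma$.

Now let $\Lambda$ be $1$ or $1/\Sigma$. Averaging (S3) over products gives Condition~\ref{c:norm}(3) with $\delta(w_t)=\E_J[\xi_{jt}\Lambda_{jt}\Gamma_{jt}]$, which is bounded and centered. In both cases $M_\Lambda$ is nonsingular, because $M_{1/\Sigma}=M$ and $M_1\succeq cM$. By Lemma~\ref{l:rules}(a), all hypotheses of Theorem~\ref{t:norm} hold as soon as $\hat\Lambda\approx\Lambda$.

\emph{The weight.} For $\hat\Lambda=\Lambda=1$ this is trivial, so $\tilde\theta-\theta_0=O_p(T^{-1/2})$. Boundedness and Condition~\ref{c:model}(1) give $\max_{j,t}|\hat\xi_{jt}^{\,2}-\xi_{jt}^2|\lesssim|\tilde\theta-\theta_0|$. Hence, by (S1) and then (S2),
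\[
\hat\Sigma=S\hat\xi^{\,2}\approx S\xi^2\approx\Sigma .
\]
Lemma~\ref{l:rules}(c) gives $1/\hat\Sigma\approx1/\Sigma$, and Theorem~\ref{t:norm} with $\Lambda=1/\Sigma$ yields \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t:kernel} and \ref{t:series}]
Condition~\ref{c:cons}(3) is trivial for the series estimator. For the kernel estimator, $h\to0$ gives $\Pr(\tau_T(z_{jt})=0)\to\Pr(z_{jt}\in\partial\Z)=0$. Lemmas~\ref{l:kernel} and \ref{l:series} supply (S1)--(S3), so Proposition~\ref{p:smoother} applies in both cases.
\end{proof}

\end{appendices}
\end{document}
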